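# The value functions of strongly accessible analytic control problems with final-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which functions are value functions of relaxed optimal control problems, the parameter being the right-hand side of final-state equality constraints. We assume that the dynamic is analytic and strongly accessible, that the trajectories are bounded, and that the cost and the constraints are analytic with independent gradients. The control set is an arbitrary compact set. A function arises in this way if and only if its truncated epigraph is compact, has a connected interior, and is uniformly polynomially cuspidal (UPC). Polynomial data already produce all these functions. We deduce that the classical and relaxed values of all such problems agree for almost every perturbation if and only if UPC sets have negligible boundaries. We do not decide this last property, but we prove that its validity in all dimensions would imply the Kakeya conjecture for the upper Minkowski dimension.

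**Key-words:** optimal control, value function, relaxation, Young measures, reachable sets, polynomial cusps, Kakeya conjecture.

## 1 Introduction

Consider the minimization of a final cost $\phi(y_T)$ under the constraint $\Phi(y_T)=\theta\in\mathbb R^d$. Denote by $V^c(\theta)$ the value obtained with classical controls and by $V(\theta)$ the value obtained with Young measures. Bonnans, Pfeiffer and Serea [3] expand the relaxed value to the second order and give conditions under which the two values coincide. Both results rely on a qualification condition, and the expansion also needs second-order conditions. These are assumptions on a solution that is not known in advance. We ask what can be said about $V$ from assumptions on the data alone.

We answer this question for analytic, strongly accessible systems with a compact control set and bounded trajectories, when $(\Phi,\phi)$ is an analytic submersion (hypothesis 1). The answer uses the uniformly polynomially cuspidal (UPC) sets of Pawłucki and Pleśniak [12].

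- The set of values of $(\Phi,\phi)$ reached by classical controls is UPC and has a connected interior (theorem 8).
- Conversely, every connected open UPC set is exactly the set reached by some such system with polynomial data (theorem 11).

Together, these results characterize the value functions (theorem 13). In particular, from every $\bar\theta$ with $V(\bar\theta)<\infty$ starts a polynomial path $\theta(s)$ such that
$$V(\theta)\le V^c(\theta)\le V(\bar\theta)+Cs\quad\text{whenever }|\theta-\theta(s)|<cs^k,\ 0<s\le1,$$
with constants independent of $\bar\theta$. This estimate takes the place of the first-order upper estimate of [3] when qualification is dropped. In the converse theorem, the control set depends on the set to be realized and is in general not semialgebraic, and the state dimension is large.

The interior of the reachable set of such a system is known to be dense in it [13]. Reachable sets and value functions of analytic systems may fail to be subanalytic [10]. Subanalyticity, or smoothness on a dense open set, has been proved for control-affine problems with quadratic costs, under further assumptions [1, 2, 15]. Compact subanalytic sets with dense interior are UPC, and UPC sets satisfy Markov's inequality for polynomials [12]. Our results show that this property of subanalytic sets survives in control theory and, with connectedness, is characteristic. A finite-dimensional analogue is the description of the Nash images of a ball in [4].

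A gap $V(\theta)<V^c(\theta)$ is related to abnormality [11, 18], and one may expect it to occur only for a negligible set of $\theta$. We show that this expectation, for all the problems above, is equivalent to the negligibility of the boundaries of UPC sets (corollary 15). If it holds for every $d$, then the Kakeya conjecture for the upper Minkowski dimension holds in every dimension (theorem 16). That conjecture was proved in [5] for the plane and in [17] for $\mathbb R^3$.

The direct theorem uses, as [3] does, convex combinations of Young measures and the Pontryagin linearization. The converse needs a polynomial control system with very flat critical points whose critical values fill an interval. The idea of summing the digits of a critical value over infinitely many scales goes back to Whitney [19] and Kupka [7]; see also [8], and [9, 16] for end-point maps that violate the Sard property. Here the weights of the digits cannot be written into the polynomial data, and we generate them from winding numbers.

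Section 2 contains the setting. We prove the direct theorem in section 3 and the converse in section 4. Section 5 deals with value functions and with the gap, and section 6 gives two examples. Standard facts and two technical lemmas are gathered in the appendix.

## 2 Reachable sets and cuspidal sets

### 2.1 Setting

Let $U\subset\mathbb R^m$ be compact. A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\in[0,T]}$ of probability measures on $U$. It is *classical* if the $\mu_t$ are Dirac masses. Its trajectory $y[\mu]$ solves
$$\dot y_t=\int_U f(u,y_t)\,d\mu_t(u),\qquad y_0=y^0\in\mathbb R^n. \tag{2.1}$$
Given an *output map* $\Lambda:\mathbb R^n\to\mathbb R^D$, we set
$$\mathcal S=\{\Lambda(y_T[\mu]):\mu\text{ relaxed}\},\qquad \mathcal S^c=\{\Lambda(y_T[\mu]):\mu\text{ classical}\}.$$
For an optimal control problem, $D=d+1$, $\Lambda=(\Phi,\phi)$, and
$$V(\theta)=\inf\{z:(\theta,z)\in\mathcal S\},\qquad V^c(\theta)=\inf\{z:(\theta,z)\in\mathcal S^c\},$$
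with $\inf\emptyset=+\infty$.

**Hypothesis 1.**

1. *The maps $f$ and $\Lambda$ are real analytic. The relaxed trajectories are defined on $[0,T]$ and uniformly bounded.*
2. *The system is strongly accessible: in the Lie algebra generated by the fields $f(u,\cdot)$, $u\in U$, the ideal generated by their differences spans $\mathbb R^n$ at every point.*
3. *The derivative $\Lambda'(y)$ is onto for all $y$.*

A system or a problem satisfying hypothesis 1 is called *regular*. It is called *polynomial* if $f$ and $\Lambda$ are polynomials. Under the first assumption, $\mathcal S$ is compact and is the closure of $\mathcal S^c$.

### 2.2 Cuspidal sets

We denote by $B(x,r)$ the open ball of centre $x$ and radius $r$. The following notion is taken from [12].

**Definition 2.** *A nonempty bounded set $E\subset\mathbb R^D$ is uniformly polynomially cuspidal (UPC) if there exist an integer $k\ge1$ and $c>0$ with the following property. For all $x\in\overline E$, there is a polynomial curve $\gamma$ of degree at most $k$ such that*
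$$\gamma(0)=x,\qquad \operatorname{dist}(\gamma(s),\mathbb R^D\setminus E)\ge cs^k\quad\text{for all }s\in[0,1]. \tag{2.2}$$

The curves of degree at most $k$ that satisfy the inequality in (2.2) form a compact set. It is therefore enough to check the definition for $x\in E$. By rescaling, it is also enough to have (2.2) on an interval $[0,s_0]$ independent of $x$. Finite unions and products of UPC sets are UPC. If $E$ is UPC, so are its closure and its interior, and $\operatorname{int}E$ has the same closure and the same boundary as $E$.

**Lemma 3.** *Let $\Gamma$ be a nonempty bounded set of polynomial curves of degree at most $k$, and let $c>0$. Then the union of the balls $B(\gamma(s),cs^k)$, for $\gamma\in\Gamma$ and $0<s\le1$, is UPC.*

*Proof.* Let $x=\gamma(s_0)+cs_0^kw$ with $|w|<1$. Set $\sigma=s_0+s(1-s_0)\ge s$. The curve $s\mapsto\gamma(\sigma)+(1-s)c\sigma^kw$ starts from $x$ and has degree at most $k+1$. Its distance to the complement of $B(\gamma(\sigma),c\sigma^k)$ is at least $cs\sigma^k\ge cs^{k+1}$. □

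**Lemma 4.** *Let $\Omega$ be a connected open UPC set and let $x_0\in\Omega$. After changing $k$ and $c$, the curves of definition 2 can be chosen with $\gamma(1)=x_0$.*

*Proof.* Let $\Gamma$ be the compact set of curves of degree at most $k$ that satisfy the inequality in (2.2), and fix $\gamma\in\Gamma$. Choose a continuous path $\hat\gamma$ that equals $\gamma$ on $[0,1/2]$, stays in $\Omega$ on $[1/2,1]$, and ends at $x_0$. Let $p$ be a polynomial within $\varepsilon$ of the continuous function $s^{-k}(\hat\gamma-\gamma)$. For $\gamma_1\in\Gamma$ with $\|\gamma_1-\gamma\|_\infty<\varepsilon$, set
$$\tilde\gamma(s)=\gamma_1(s)+s^k\big(p(s)+x_0-\gamma_1(1)-p(1)\big).$$
This curve joins $\gamma_1(0)$ to $x_0$. It is within $3\varepsilon s^k$ of $\gamma_1$ on $[0,1/2]$ and within $4\varepsilon$ of $\hat\gamma$ on $[1/2,1]$. For small $\varepsilon$ it satisfies (2.2), with a constant and a degree that depend only on $\gamma$. A finite covering of $\Gamma$ concludes the proof. □

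## 3 Inner estimate of the reachable set

In this section the system is regular.

### 3.1 Basic tools

We cut $[0,T]$ into two halves. Let $E(y,\mu)$ be the point reached from $y$ in time $T/2$ with the relaxed control $\mu$. Let $Y$ be the compact set made of $y^0$ and of all the points $E(y^0,\mu)$.

**Definition 5.** *A chart at $y\in Y$ is an affine map $\alpha\mapsto\nu(\alpha)$, from the closed unit ball of $\mathbb R^n$ to the relaxed controls on $[0,T/2]$, such that $\partial_\alpha E(y,\nu(\alpha))$ is invertible at $\alpha=0$.*

**Lemma 6.** *There is a chart at every $y\in Y$.*

*Proof.* The rank condition at $y$ involves a finite subset $U_0$ of $U$. By the theorem of Sussmann and Jurdjevic [13], the points reached from $y$ in time exactly $T/2$ by piecewise constant $U_0$-valued controls form a set with nonempty interior. This set is a countable union of images of smooth maps of the switching times. By Sard's theorem, one of these maps has rank $n$ at some control $\nu^0$.

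Let $\xi[\nu]$ be the derivative of $E(y,\cdot)$ at $\nu^0$ in the direction $\nu-\nu^0$, that is, the Pontryagin linearization. The derivative with respect to a switching time is a limit of multiples of vectors $\xi[\nu]$, with $\nu$ a needle variation. Hence some $\xi[\nu^1],\dots,\xi[\nu^n]$ are independent. The map $a\mapsto E(y,\nu^0+\sum_i a_i(\nu^i-\nu^0))$ has an invertible derivative at $a=0$, and thus at an interior point of the unit simplex. We restrict it to a small ball around that point and rescale. □

**Lemma 7.** *Let $p\mapsto\mu(p)$ be an affine map from a closed Euclidean unit ball to the relaxed controls, and let $G(p)=\Lambda(y_T[\mu(p)])$. Suppose that $\|G''\|_\infty\le C_0$ and that $G'(0)$ has a right inverse $A$ of norm at most $1/\sigma$, where $0<\sigma\le1\le C_0$. Then*
$$B\big(G(0),\sigma^2/(9C_0)\big)\subset\mathcal S^c.$$

*Proof.* Set $\rho=\sigma^2/(3C_0)$. For $|w|\le\rho$, we have $|Aw|\le1$ and $|G(Aw)-G(0)-w|\le\rho/3$. By property (Y2) of the appendix, there is a continuous map $\tilde G$ with values in $\mathcal S^c$ and $\|\tilde G-G\|_\infty\le\rho/3$. If $|x-G(0)|<\rho/3$, the map $w\mapsto w+x-\tilde G(Aw)$ sends the closed ball of radius $\rho$ to itself. Brouwer's theorem gives a fixed point, at which $x=\tilde G(Aw)$. □

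### 3.2 Construction of the cusps

We move an arbitrary control linearly towards a chart. The Jacobian may vanish along the way, at places that depend on the control. The second half of the time interval is used to cross these places.

**Theorem 8.** *Under hypothesis 1, the set $\mathcal S^c$ is UPC and its interior is connected.*

*Proof.* Let $x\in\mathcal S$ be reached by a relaxed control with halves $\mu^1,\mu^2$. All the constants below are independent of this control.

▷ *First step: two Jacobians.*

Fix a chart $\nu^1$ at $y^0$, the same for all $x$, and set
$$y(s,\alpha)=E\big(y^0,(1-s)\mu^1+s\nu^1(\alpha)\big),\qquad y(s)=y(s,0),\qquad J_1(s)=\det\partial_\alpha y(s,0).$$
Given another chart $\nu^2$, set
$$J_2(y,\sigma)=\det\partial_\beta E\big(y,(1-\sigma)\mu^2+\sigma\nu^2(\beta)\big)\big|_{\beta=0}.$$
We have $|y(s)-y(0)|\le Cs$. By lemma 6 and the compactness of $Y$, there exist $s_0\in(0,1/2]$ and a fixed finite list of charts in which $\nu^2$ can be chosen so that $|J_2(y(s),1)|\ge c$ for $s\le2s_0$.

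By (Y3), $J_1$ and $J_2$ are holomorphic and bounded on fixed complex neighborhoods. Moreover, $J_1(1)$ is a nonzero number independent of $\mu^1$. Lemma 17 gives an integer $k$ and a set $Z\subset[0,1]$ of at most $k$ points such that
$$|J_1(s)|\ge c\operatorname{dist}(s,Z)^k. \tag{3.1}$$
For each $z\in Z\cap(0,2s_0]$, it also gives a set $Z_z$ of at most $k$ points such that $|J_2(y(z),\sigma)|\ge c\operatorname{dist}(\sigma,Z_z)^k$.

▷ *Second step: choice of a speed.*

The numbers $\lambda$ such that $\operatorname{dist}(\lambda z,Z_z)<z/(8k^2)$ for one of these $z$ form a set of measure at most $1/4$. Choose $\lambda\in[1/2,1]$ outside this set. The function $j(s)=J_2(y(s),\lambda s)$ is uniformly Lipschitz, and $|j(z)|\ge cz^k$ for all $z\in Z\cap(0,2s_0]$.

Let $s\in(0,s_0]$ and let $c'$ be a small constant. If $\operatorname{dist}(s,Z)<c's^k$, the nearest point of $Z$ lies in $[s/2,2s]$, and $|j(s)|\ge cs^k$. Otherwise (3.1) applies. With $r=k^2$, we obtain
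$$\max(|J_1(s)|,|j(s)|)\ge cs^r\quad\text{for all }s\in(0,s_0]. \tag{3.2}$$

▷ *Third step: the cusp.*

Set
$$G_s(\alpha,\beta)=\Lambda\Big(E\big(y(s,\alpha),(1-\lambda s)\mu^2+\lambda s\,\nu^2(\beta)\big)\Big).$$
The matrix $\partial_yE$ has a uniformly bounded inverse, and $\Lambda'$ has a uniformly bounded right inverse on the reachable set. By (3.2), $G_s'(0)$ has a right inverse of norm at most $Cs^{-r}$. Lemma 7 gives $B(G_s(0),cs^{2r})\subset\mathcal S^c$.

Let $\gamma$ be the Taylor polynomial of degree $2r$ of $s\mapsto G_s(0)$ at $0$. Then $\gamma(0)=x$, and $|\gamma(s)-G_s(0)|\le Cs^{2r+1}$ by (Y3). After reducing $s_0$, we have $B(\gamma(s),cs^{2r}/2)\subset\mathcal S^c$ for $0<s\le s_0$. Thus $\mathcal S^c$ is UPC.

▷ *Fourth step: connectedness.*

For $s\in[0,1]$, let $O_s$ be the set of the points $\Lambda(E(y(s),\mu))$, $\mu$ relaxed. It is connected, being a continuous image of a convex set. Outside the finite set of zeros of $J_1$, lemma 7 shows that $O_s\subset\operatorname{int}\mathcal S^c$.

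Given $s_*\in[0,1]$, take a chart $\nu$ at $y(s_*)$. For $s$ near $s_*$, the point $\Lambda(E(y(s),\nu(0)))$ belongs to $O_s$, depends continuously on $s$, and lies in $\operatorname{int}\mathcal S^c$ by lemma 7. Hence all the sets $O_s$ with $J_1(s)\ne0$ lie in the same component of $\operatorname{int}\mathcal S^c$ as $O_1$.

The set $O_1$ does not depend on $x$, and $\operatorname{dist}(x,O_s)\to0$ as $s\downarrow0$. This component is therefore dense in $\mathcal S$, and there is no other. □

## 4 Realization of a cuspidal set

In this section $T=1$. All our systems are *triangular*: the derivative of each state variable is a polynomial in the control and in the preceding variables. Their trajectories are therefore globally defined and uniformly bounded.

### 4.1 A flat functional

Fix an integer $M\ge1$ and set
$$K=(M+1)(4M+2),\qquad N_j=2^{(M+1)j},\qquad P=2^{(M+1)K},$$
so that $N_j^{-K}=P^{-j}$. Define
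$$\chi(b,h)=\int_0^b x^M(h-x)^M\,dx,\qquad \kappa=\chi(1,1).$$
Then $\chi(h,h)=\kappa h^{2M+1}$. On bounded sets, $\chi(b,h)=O(|b|^M)$ and $\chi(b,h)-\chi(h,h)=O(|b-h|^M)$. Define also $c_0,\dots,c_M$ by
$$F(x):=\frac{\int_0^x\xi^{K-1}(1-\xi)^M\,d\xi}{\int_0^1\xi^{K-1}(1-\xi)^M\,d\xi}=\kappa^2\sum_{i=0}^Mc_ix^{K+i}.$$
On bounded sets, $F(x)=1+O(|x-1|^M)$.

For a Lipschitz path $z=(g,b_0,e_0,\dots,b_M,e_M)$ on $[0,1]$, we set $H_t=\int_0^tg_\tau^M\,d\tau$, $h=H^{M+1}$, and
$$X(z)=\sum_{i=0}^Mc_i\int_0^1H^i\,\chi(e_i,h)\,b_i^M(h-b_i)^M\,\dot b_i\,dt. \tag{4.1}$$
This is the final value of a state variable in a triangular system with control $\dot z$.

To each sequence of digits $\omega=(\omega_j)_{j\ge1}$ in $\{0,\dots,P-1\}$, we associate the number $x(\omega)=\sum_j\omega_jP^{-j}$ and a path $z^\omega$ with $z^\omega_0=0$. To define it, split $[2^{-j},2^{1-j}]$ into a first half $I_j'$ and a second half $I_j$.

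- On $I_j'$, all the $b_i$ and $e_i$ vanish, and $g$ is the nonnegative symmetric tent function that vanishes at both ends and satisfies $\int_{I_j'}g^M=N_j^{-1}-N_{j+1}^{-1}$.
- On $I_j$, $g=0$, and hence $H=N_j^{-1}$. The point $(b_i,e_i)$ runs $\omega_jN_j^i$ times, at constant speed, around the square $(0,0)\to(0,h)\to(h,h)\to(h,0)\to(0,0)$, where $h=N_j^{-M-1}$.

The slope of the tent does not depend on $j$, and the speed on the squares is at most $8P$. The components of all the paths $z^\omega$ thus have a common Lipschitz constant $L$.

**Lemma 9.** *There exists $C$ such that, for all $\omega$ and all paths $z$ with $z_0=0$ and $L$-Lipschitz components,*
$$|X(z)-x(\omega)|\le C\|z-z^\omega\|_\infty^M.$$

*Proof.* Set $\varepsilon=\|z-z^\omega\|_\infty$. Since $X$ is bounded on these paths, we may assume $\varepsilon\le1$. Below, $H$ and $h$ refer to $z$. They differ by $O(\varepsilon)$ from the functions associated with $z^\omega$.

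▷ *First case: the negligible intervals.*

On $I_j'$, we have $|b_i|\le\varepsilon$. On an interval $I_j$ with $N_j\varepsilon>1$, we have $|b_i|\le N_j^{-M-1}+\varepsilon\le2\varepsilon$. On all these intervals, the integrand of (4.1) is $O(\varepsilon^M)$. Moreover, the sum of the terms $\omega_jP^{-j}=\omega_jN_j^{-K}$ with $N_j\varepsilon>1$ is $O(\varepsilon^K)$.

▷ *Second case: an interval $I_j$ with $N_j\varepsilon\le1$.*

Since $|g|\le\varepsilon$ on $I_j$, $H$ stays within $\varepsilon^M$ of its initial value $\eta$. We may replace $H$ by $\eta$ and $h$ by $\bar h=\eta^{M+1}$, at the cost of an error $O(\varepsilon^M|I_j|)$. Note that
$$\eta=N_j^{-1}+O(\varepsilon)=O(N_j^{-1}),\qquad \bar h=N_j^{-M-1}+O(\varepsilon),\qquad \bar h=O(N_j^{-M-1}).$$
If $\omega_j=0$, then $|b_i|\le\varepsilon$ and the integrand is $O(\varepsilon^M)$. Otherwise, consider one turn of the $i$-th square by $z^\omega$. Along the left, right and bottom sides, one of $b_i$, $\bar h-b_i$, $e_i$ is $O(\varepsilon)$, so that the integrand is $O(\varepsilon^M)$. Along the top side,
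$$\chi(e_i,\bar h)=\kappa\bar h^{2M+1}+O(\varepsilon^M),\qquad \int b_i^M(\bar h-b_i)^M\dot b_i\,dt=\kappa\bar h^{2M+1}+O(\varepsilon^M).$$
The second equality holds because $b_i$ goes from $O(\varepsilon)$ to $\bar h+O(\varepsilon)$. A turn of duration $\tau$ thus contributes
$$c_i\kappa^2\eta^{K+i}+O\big(\varepsilon^M(\tau+|\bar h|)\big).$$
There are $\omega_jN_j^i\le PN_j^M$ turns, so the errors add up to $O(\varepsilon^M2^{-j})$. The main terms add up to
$$\omega_j\kappa^2\sum_ic_iN_j^i\eta^{K+i}=\omega_jN_j^{-K}F(N_j\eta)=\omega_jP^{-j}+O\big(N_j^{M-K}\varepsilon^M\big).$$
Summing over $j$, we obtain the lemma. □

### 4.2 Selection of a compact set

We now use the control set to force the path to follow a single $z^\omega$, with $x(\omega)$ in a prescribed set.

**Lemma 10.** *Let $\mathcal K\subset\mathbb R^l$ be nonempty and compact, and let $r\ge1$ be an integer. There exist a triangular polynomial system with a compact control set, and polynomials $X\in\mathbb R^l$ and $\Pi\in\mathbb R$ of its final state, such that:*

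1. *for every relaxed control, $\Pi\ge0$ and $\operatorname{dist}(X,\mathcal K)\le C\,\Pi^r$;*
2. *for every $x\in\mathcal K$, some classical control gives $X=x$ and $\Pi=0$.*

*Proof.* We may assume that $\mathcal K\subset[0,1]^l$. Take $M=3r$ and $l$ copies of the previous construction. The digits now belong to $\mathcal D=\{0,\dots,P-1\}^l$. Let $\mathcal W$ be the compact set of the sequences $\omega$ with $x(\omega)\in\mathcal K$.

Denoting by $(\mathbf e_\delta)$ the canonical basis of $\mathbb R^{\mathcal D}$, set $\iota(\omega)=\sum_j3^{-j}\mathbf e_{\omega_j}$. If $\omega$ and $\omega'$ first differ at the index $j$, then $|\iota(\omega)-\iota(\omega')|\ge3^{-j}/2$, whereas $\|z^\omega-z^{\omega'}\|_\infty\le CN_j^{-M-1}$. Therefore
$$\|z^\omega-z^{\omega'}\|_\infty\le C|\iota(\omega)-\iota(\omega')|. \tag{4.2}$$

The control is $(v,\tau,\zeta,\iota)$. The components of $v$ lie in $[-L,L]$, and $(\tau,\zeta,\iota)$ lies in the compact set
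$$\{(\tau,z^\omega_\tau,\iota(\omega)):\tau\in[0,1],\ \omega\in\mathcal W\}.$$
We set $\dot z=v$ and $z_0=0$, we define $X$ by (4.1), and we let
$$\Pi=\int_0^1\!\!\int\big(|t-\tau|^2+|z_t-\zeta|^2+|\iota-\bar\iota|^2\big)\,d\mu_t\,dt,\qquad \bar\iota=\int_0^1\!\!\int\iota\,d\mu_t\,dt.$$
The last term of $\Pi$ equals $\iint|\iota|^2-|\bar\iota|^2$. Hence $\Pi$ is a polynomial of the final state of a triangular system, time being one of the states. The control $(\dot z^\omega_t,t,z^\omega_t,\iota(\omega))$ gives the second assertion.

Given a relaxed control, let $\omega^*\in\mathcal W$ minimize $|\iota(\omega)-\bar\iota|$. Then $|\iota(\omega)-\iota(\omega^*)|\le2|\iota(\omega)-\bar\iota|$ for all $\omega\in\mathcal W$. By (4.2), every control value satisfies
$$|z_t-z_t^{\omega^*}|\le|z_t-\zeta|+C|t-\tau|+C|\iota-\bar\iota|.$$
Thus $\|z-z^{\omega^*}\|_2^2\le C\Pi$. A function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and a given Lipschitz constant satisfies
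$$\|\varphi\|_\infty^3\le C\|\varphi\|_2^2. \tag{4.3}$$
Lemma 9 now gives $|X-x(\omega^*)|\le C\Pi^{M/3}=C\Pi^r$. □

### 4.3 The realization theorem

**Theorem 11.** *Let $\Omega\subset\mathbb R^D$ be a connected open UPC set. There exists a regular polynomial system, with a compact control set, such that $\mathcal S^c=\Omega$ and $\mathcal S=\overline\Omega$.*

*Proof.* ▷ *First step: a compact set of cusps.*

Fix $x_0\in\Omega$. The curves of lemma 4 can be written $\gamma(s)=x_0+(1-s)\eta(s)$, with $\deg\eta<k$. Let $c$ be half the constant of that lemma. Identifying $\eta$ with its coefficients, let $\mathcal K$ be the compact set of the pairs $(\eta,\varrho)$, with $\deg\eta<k$ and $\varrho\in[0,1]$, such that
$$\operatorname{dist}\big(x_0+(1-s)\eta(s),\mathbb R^D\setminus\Omega\big)\ge cs^k+(1-s)\varrho\quad\text{for all }s\in[0,1]. \tag{4.4}$$
A cusp curve issued from $x\in\Omega$ stays in a compact subset of $\Omega$. Hence every $x\in\Omega$ equals $x_0+\eta(0)$ for some $(\eta,\varrho)\in\mathcal K$ with $\varrho>0$.

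▷ *Second step: an output that stays in $\overline\Omega$.*

Apply lemma 10 to $\mathcal K$ with $r=k+1$, and write $X=(\tilde\eta,\tilde\varrho)$. We add the following states, starting from $0$ and driven by independent controls:

- $a\in\mathbb R^D$, with $\dot a$ in the closed unit ball;
- $w\in\mathbb R^D$, with $\dot w=0$;
- $q$, with $\dot q_i\in\{-1,1\}$, and the integral of $|q|^2$.

The vector $q$ has one component for each of the other state variables. We replace $\Pi$ by $\Pi+\int_0^1|q|^2dt$, divided by a constant so that $0\le\Pi\le1$. For an integer $\ell\ge1$, we set, at the final time,
$$s=1-(1-\Pi)^\ell,\qquad \Lambda=x_0+(1-s)\big(\tilde\eta(s)+\tilde\varrho\,a\big)+w.$$
This is a polynomial of the final state, and it is a submersion because of $w$. We have $s\ge\Pi$ and $(1-s)\Pi\le1/\ell$.

By lemma 10, for each relaxed control there is $(\eta,\varrho)\in\mathcal K$ such that
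$$|\Lambda-x_0-(1-s)\eta(s)|\le(1-s)\varrho+C(1-s)\Pi^{k+1}\le(1-s)\varrho+Cs^k/\ell,$$
with $C$ independent of $\ell$. Fix $\ell\ge2C/c$. By (4.4),
$$\operatorname{dist}(\Lambda,\mathbb R^D\setminus\Omega)\ge c\,\Pi^k/2. \tag{4.5}$$

▷ *Third step: strong accessibility.*

Let $y_i$ be the state variable associated with $q_i$. We add $\varepsilon q_i^{3k}$ to its derivative. The system remains triangular. The fields $\partial/\partial q_i$ belong to the ideal of hypothesis 1. The original fields have degree at most two in $q$, so bracketing any of the new fields $3k$ times with $\partial/\partial q_i$ gives a nonzero multiple of $\partial/\partial y_i$. The new system is therefore regular.

By Gronwall's lemma and (4.3), this modification moves the output of a given control by at most
$$C\varepsilon\|q\|_\infty^{3k}\le C\varepsilon\,\Pi^k,$$
where $\Pi$ is computed with the unmodified system. Fix $\varepsilon>0$ so small that the last constant $C\varepsilon$ is less than $c/2$. By (4.5), the new output lies in $\Omega$ whenever $\Pi>0$. For a classical control, $|\dot q_i|=1$ almost everywhere, so $q\not\equiv0$ and $\Pi>0$. Hence $\mathcal S^c\subset\Omega$.

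▷ *Fourth step: all of $\Omega$ is reached.*

Let $x=x_0+\eta(0)\in\Omega$, with $(\eta,\varrho)\in\mathcal K$ and $\varrho>0$. Take the control given by lemma 10(2) for $(\eta,\varrho)$, a constant $\dot a=p$, and equal weights on $\dot q_i=\pm1$. Then $q\equiv0$, $\Pi=0$, and the output is $x+\varrho p$.

Now replace the control of $q$ by a rapidly oscillating square wave. The control becomes classical. The output is continuous in $p$ and is within $\varrho$ of $x+\varrho p$ on the closed unit ball. By Brouwer's theorem, it equals $x$ for some $p$. Thus $\mathcal S^c=\Omega$, and $\mathcal S=\overline\Omega$. □

**Corollary 12.** *For a compact set $S\subset\mathbb R^D$, the following are equivalent:*

1. *$S$ is the set $\mathcal S$ of a regular system;*
2. *$S$ is the set $\mathcal S$ of a regular polynomial system;*
3. *$S$ is UPC and its interior is connected.*

*Proof.* Under (1), theorem 8 shows that $S$ is UPC and that $\operatorname{int}S$ contains a dense connected subset. This gives (3). Theorem 11, applied to $\operatorname{int}S$, shows that (3) implies (2). Finally, (2) is a special case of (1). □

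## 5 Consequences for the value function

### 5.1 Characterization

For $W:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and $R\in\mathbb R$, we set $\operatorname{epi}_RW=\{(\theta,z):W(\theta)\le z\le R\}$.

**Theorem 13.** *For $W:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

1. *$W$ is the relaxed value function of a regular problem;*
2. *$W$ is the relaxed value function of a regular polynomial problem;*
3. *for some $R$ larger than all the finite values of $W$, the set $\operatorname{epi}_RW$ is compact, is UPC, and has a connected interior.*

*Proof.* If (3) holds, apply corollary 12 to $\operatorname{epi}_RW$ to obtain (2), and hence (1).

Assume (1), and let $R\ge1+\max\{z:(\theta,z)\in\mathcal S\}$. The set $\operatorname{epi}_RW$ is compact. Write one of its points as $(\theta,W(\theta)+\lambda(R-W(\theta)))$, with $\lambda\in[0,1]$. By corollary 12 and lemma 4, there is a curve $\gamma$ from $(\theta,W(\theta))$ to a fixed point $x_0$, with $B(\gamma(s),cs^k)\subset\mathcal S$ and $c\le1$.

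Add $\lambda(1-s)(R-\gamma_{d+1}(s))$ to its last coordinate. This moves the balls upwards and keeps their centres at distance at least $s$ below the level $R$. The new balls therefore lie in $\operatorname{epi}_RW$, which is thus UPC. The new curves all end at $x_0$ and lie in the interior for $s>0$, so the interior is connected. □

The estimate stated in the introduction follows from theorem 8 by projecting on $\mathbb R^d$ a cusp issued from $(\bar\theta,V(\bar\theta))$. The constant $C$ is uniform because the cusp curves are uniformly Lipschitz.

### 5.2 The gap between the classical and the relaxed values

**Theorem 14.** *For a regular problem, the set $\{V<V^c\}$ is contained in a countable union of boundaries of UPC subsets of $\mathbb R^d$. Conversely, for every UPC set $E\subset\mathbb R^d$, there is a regular polynomial problem such that $V=0$ and $V^c=1$ on $\partial E$.*

*Proof.* For rational numbers $a<b$, let $G=\{V\le a,\ V^c>b\}$, and suppose that $G$ is nonempty. For $\theta\in G$, take the cusp of theorem 8 issued from $(\theta,V(\theta))$. Restrict these cusps to a common interval $(0,s_0]$ on which they lie in $\{z<b\}$, and project them on $\mathbb R^d$. By lemma 3, the union of the projected cusps is an open UPC set $\Omega$, and $G\subset\overline\Omega$. Since $V^c<b$ on $\Omega$, we have $G\subset\partial\Omega$. The sets $G$ cover $\{V<V^c\}$, which proves the first assertion.

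For the converse, let $Q$ be an open cube containing $\overline E$. The set
$$\Omega=\big(\operatorname{int}E\times(0,2)\big)\cup\big(Q\times(1,2)\big)$$
is open, connected and UPC. The problem given by theorem 11 has the required values on $\partial E$. □

In particular, $\{V<V^c\}$ is meagre. It is at most countable if $d=1$, since an open UPC subset of the line has finitely many components. As for its measure, theorem 14 gives the following at once.

**Corollary 15.** *For each $d\ge1$, the following are equivalent:*

1. *every regular problem with $d$ constraints satisfies $V=V^c$ almost everywhere;*
2. *the same holds for every regular polynomial problem with $d$ constraints;*
3. *every UPC subset of $\mathbb R^d$ has a Lebesgue-negligible boundary.*

### 5.3 Relation with the Kakeya conjecture

We do not know whether these statements hold for $d\ge2$. The next theorem shows what a proof for all $d$ would contain. A *Besicovitch set* is a compact subset of $\mathbb R^N$ that contains a unit segment in every direction. The proof exchanges base points and directions, as in the classical correspondence between the Kakeya and Nikodym problems [14], and repeats this exchange on a sequence of scales.

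**Theorem 16.** *If the statements of corollary 15 hold for all $d$, then every Besicovitch set in every $\mathbb R^N$ has upper Minkowski dimension $N$.*

*Proof.* Suppose that some Besicovitch set has a smaller dimension, and let $d$ be given by lemma 18. We construct a UPC subset of $\mathbb R^d$ whose boundary has positive measure.

Let $r_0$ be a small power of $1/2$, and let $r_j=r_{j-1}^2$. Let $b_j$ be the map of lemma 18 for $\delta=r_{j-1}$. Write $x\in[0,1)^d$ as
$$x=x^0+\sum_{j\ge1}r_{j-1}v_j,\qquad x^0\in r_0\mathbb Z^d\cap[0,1)^d,\quad v_j\in r_{j-1}\mathbb Z^d\cap[0,1)^d.$$
Set
$$e(x)=\sum_{j\ge1}r_{j-1}^{1-1/d}\,b_j(v_j),\qquad s_j=r_{j-1}^{1/d}.$$
The constants below do not depend on $r_0$. The map $e$ is bounded.

Fix $j\ge1$ and $s\in[s_j,1]$, and split $x+se(x)$ into three parts.

- The terms of index less than $j$ take at most $r_{j-1}^{-d}$ values.
- The terms of index $j$ add up to $s\,r_{j-1}^{1-1/d}\big(b_j(v_j)+(s_j/s)v_j\big)$. By lemma 18, these points lie in $Cr_{j-1}^{6-d}$ balls of radius $r_{j-1}^{2-1/d}\le r_j^{1-1/d}$.
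- The remaining terms are $O(r_j^{1-1/d})$.

For this value of $s$, the points $x+se(x)$ thus lie in $Cr_j^{3-d}$ balls of radius $Cr_j^{1-1/d}$. Discretize $s$ with step $r_j$. Then the $r_j$-neighborhood $A_j$ of $\{x+se(x):x\in[0,1)^d,\ s_j\le s\le1\}$ has measure
$$|A_j|\le Cr_j^{2-d}\,r_j^{d-1}=Cr_j.$$
Choose $r_0$ so that $\sum_j|A_j|\le1/2$.

Let $\Omega$ be the union of the balls $B(x+se(x),s^{4d})$, for $x\in[0,1)^d$ and $0<s\le s_1$. It is open, it is UPC by lemma 3, and its closure contains $[0,1]^d$. If $s_j<s\le s_{j-1}$, then $s^{4d}\le r_{j-2}^4=r_j$. Hence $\Omega\subset\bigcup_jA_j$, and $|\partial\Omega|\ge1/2$. □

## 6 Two examples

### 6.1 Admissible and forbidden singularities

Let $Q=[0,1]^d$. Every Hölder function $\psi$ on $Q$, extended by $+\infty$, is the value function of a regular polynomial problem. Indeed, let $\alpha$ be its exponent, $k>1/\alpha$, $R\ge1+\max\psi$, and let $\theta_c$ be the centre of $Q$. From $(\theta,z)\in\operatorname{epi}_R\psi$, use the curve
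$$s\mapsto\big(\theta+s^k(\theta_c-\theta),\,z\pm s\big),$$
with the plus sign if and only if $z\le R-1/2$. For small $s$, the ball of radius $s^k/2$ around it stays in $\operatorname{epi}_R\psi$. The interior of this set is connected, so theorem 13 applies.

Discontinuities are allowed, but not all of them. Let $W$ be equal to $0$ on
$$A=\{0\le\theta_1\le1,\ |\theta_2|\le\varphi(\theta_1)\},$$
to $1$ on $[-2,2]^2\setminus A$, and to $+\infty$ elsewhere. If $\varphi(\theta_1)=\theta_1^p$ with $p$ a positive integer, then $A$ is UPC [12], and $W$ is the value function of a regular polynomial problem. If $\varphi(\theta_1)=e^{-1/\theta_1}$, then $W$ is the value function of no regular problem, since no polynomial cusp issued from the origin fits into $A$.

### 6.2 Qualified problems without a second-order expansion

Let $\psi$ be any function on $Q$ that is $L_0$-Lipschitz for the norm $|\cdot|_1$. Apply lemma 10 to its graph with $r=1$, and write $X=(X',X'')\in\mathbb R^d\times\mathbb R$. Add controls $v^\pm\in[0,1]^d$, set $\Delta=\int_0^1(|v^+|_1+|v^-|_1)\,dt$, and consider the polynomial problem
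$$\operatorname{Min}\ X''+C_1\Pi+(L_0+1)\Delta\qquad\text{s.t.}\quad X'+\int_0^1(v^+-v^-)\,dt=\theta.$$
For every relaxed control, $X$ is within $C\Pi$ of a point $(\theta^*,\psi(\theta^*))$. If the control is feasible for $\theta\in Q$, then $|\theta-\theta^*|_1\le C\Pi+\Delta$. For $C_1\ge(1+L_0)C$, its cost is thus at least $\psi(\theta)+\Delta$. By lemma 10(2), $V=V^c=\psi$ on $Q$.

Every solution has $v^\pm=0$. Switching on these controls moves the constraint in all the coordinate directions, so every solution is qualified in the sense of [3, definition 7]. Even for polynomial data, qualification therefore implies no regularity of $V$ beyond Lipschitz continuity when the control set is an arbitrary compact set.

For instance, take $d=1$ and $\psi(\theta)=\sum_{j\ge0}3^{-j}\operatorname{dist}(2^j\theta,\mathbb Z)$. At the midpoint of a dyadic interval of length $2^{-j}$, $\psi$ exceeds the mean of its end values by $3^{-j}/2$, which is not $O(4^{-j})$. Hence $V$ has a second-order expansion at no point, even from one side.

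## A Appendix

### A.1 Young measures

We use three standard properties, valid under the first assumption of hypothesis 1.

**(Y1)** The set of relaxed controls is weakly-∗ compact, the classical controls are dense in it, and $\mu\mapsto y[\mu]$ is continuous for the uniform norm [18].

**(Y2)** Let $p\mapsto\mu(p)$ be an affine map from a compact convex subset of $\mathbb R^l$ to the relaxed controls, and let $\varepsilon>0$. There are classical controls $u(p)$ such that $y_T[u(p)]$ is continuous in $p$ and is within $\varepsilon$ of $y_T[\mu(p)]$. This follows from the approximation lemma with parameters [6, chapter 3].

**(Y3)** For a fixed chart $\nu$, the map $(y,s,\alpha)\mapsto E(y,(1-s)\mu+s\nu(\alpha))$ extends holomorphically to a complex neighborhood of the set $\{y\in Y,\ 0\le s\le1,\ |\alpha|\le1\}$. The neighborhood, and a bound on the map, are independent of $\mu$. Indeed, $f(u,\cdot)$ extends holomorphically near the trajectories, uniformly in $u\in U$. A small complex change of $(s,\alpha)$ changes the control by a measure of small total variation. Gronwall's lemma keeps the solution in the domain of $f$, and the Picard iterates are holomorphic.

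### A.2 Zeros of bounded holomorphic functions

**Lemma 17.** *Let $\mathcal O\subset\mathbb C$ be a connected open neighborhood of $[0,1]$, and let $A\ge1$. There exist $k$ and $c>0$ with the following property. If $J$ is holomorphic on $\mathcal O$, $|J|\le A$ and $|J(1)|\ge1/A$, then there is a nonempty set $Z\subset[0,1]$ of at most $k$ points such that $|J(s)|\ge c\operatorname{dist}(s,Z)^k$ on $[0,1]$.*

*Proof.* By Montel's theorem, these functions form a compact family, which does not contain $0$. Given a member $J_0$, choose a tubular neighborhood $\mathcal O'\Subset\mathcal O$ of $[0,1]$ on whose boundary $J_0$ does not vanish.

For $J$ near $J_0$, Rouché's theorem shows that the number of zeros $z_i$ of $J$ in $\mathcal O'$, counted with multiplicity, is constant. By the minimum principle, $|J(s)|\ge c\prod_i|s-z_i|$ on $\mathcal O'$. Let $Z$ consist of $0$ and of the projections of the $z_i$ on $[0,1]$. A finite covering of the family gives uniform constants. □

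### A.3 Slices of a small Besicovitch set

**Lemma 18.** *Suppose that some Besicovitch set in $\mathbb R^N$ has upper Minkowski dimension less than $N$. Then there exist $d\ge2$ and $C$ with the following property. For every sufficiently small $\delta$, there is a map $b:[0,1]^d\to[-C,C]^d$ such that, for all $\tau\in[0,1]$, the set $\{b(v)+\tau v:v\in[0,1]^d\}$ is covered by $C\delta^{6-d}$ balls of radius $\delta$.*

*Proof.* Write $N=1+n'$, where necessarily $n'\ge1$. For each $v\in[0,1]^{n'}$, the set contains a segment of slope $v$ above an interval of the first axis, whose length is bounded below. Take finitely many translates along this axis and dilate their union. We obtain a bounded set $\mathcal B$ of the same dimension that contains segments
$$\{(\tau,b_0(v)+\tau v):0\le\tau\le2\},\qquad v\in[0,1]^{n'},$$
with $b_0$ bounded. For some $\sigma>0$, $\mathcal B$ meets at most $C\delta^{-N+2\sigma}$ cubes of the $\delta$-grid.

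Call $\tau\in[0,2]$ *bad* if more than $\delta^{-n'+\sigma}$ of these cubes lie above the grid interval containing $\tau$. The bad set has measure at most $C\delta^\sigma$.

Fix an integer $p\ge6/\sigma$, and draw $\tau_1,\dots,\tau_{2p}$ independently and uniformly in $[0,1]$. For a fixed $\tau\in[0,1]$, the probability that at least $p$ of the numbers $\tau+\tau_i$ are bad is at most $4^p(C\delta^\sigma)^p=O(\delta^6)$. For small $\delta$, we can therefore choose the $\tau_i$ so that this happens for no $\tau\in\delta\mathbb Z\cap[0,1]$.

Set $d=2pn'$ and
$$b(v^1,\dots,v^{2p})=\big(b_0(v^i)+\tau_iv^i\big)_{i\le2p}.$$
For $\tau\in\delta\mathbb Z\cap[0,1]$, the set $\{b(v)+\tau v\}$ is contained in the product of the slices of $\mathcal B$ at the points $\tau+\tau_i$. At least $p$ of these points are not bad, so the product is covered by $C\delta^{p\sigma-d}\le C\delta^{6-d}$ cubes of side $\delta$. Changing $\tau$ by at most $\delta$ moves the set by $O(\delta)$, and the lemma follows. □
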